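\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{thom}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{asp}{Assumption}
\theoremstyle{definition}
\newtheorem{examp}{Example}
\newtheorem{rek}{Remark}

\DeclareMathOperator{\val}{val}
\newcommand{\Loc}{\mathit{Loc}}
\newcommand{\Per}{\mathit{Per}}
\newcommand{\obs}{\mathit{obs}}
\newcommand{\csg}{\mathsf{C}}
\newcommand{\game}{\mathsf{G}}
\newcommand{\agent}{\mathsf{Ag}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Dist}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\startpara}[1]{\vskip5pt\noindent{\bf #1.}}

\begin{document}
\begin{frontmatter}

\title{Horizon-Free Strategy Synthesis for Zero-Sum Neuro-Symbolic
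Concurrent Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a neuro-symbolic concurrent stochastic game (NS-CSG), two finite-state
agents act in a continuous environment which they perceive through neural
networks. Yan et al.\ proved that, for finitely branching environments, the
discounted value is a uniform limit of Borel measurable piecewise constant
(B-PWC) functions. Their partition is refined at every iteration, and the
discount is essential. We extend their theorem to stochastic environments
under a necessary and sufficient condition, and show that a uniform version of
this condition removes the need for both refinement and discounting. The
uniform version holds for the usual dynamics on a box once arbitrarily small
Gaussian or Laplace noise is present, and it does not require the game to be
ergodic. A single partition, computed once, then gives values and strategies
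with \emph{relative} error $\eps$ for all horizons and all discount factors,
and for total-reward, reachability, average-reward and parity objectives. In
particular, these games have a uniform value. For piecewise affine models of
fixed dimension, the partition has size polynomial in the inverse noise level,
and its dependence on $\eps$ and on the number of local states is optimal.
Without noise, or with uniform noise of bounded range, the normalised
discounted values need not even converge.
\end{abstract}

\end{frontmatter}

%=====================================================================
\section{Introduction}

Stochastic games~\cite{Sha53} are a standard model of competing agents that
make decisions under uncertainty. When the agents rely on learnt perception,
the state has a continuous part, which is the input to a neural network (NN),
and a discrete part, on which decisions are programmed. Yan, Santos, Norman,
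Parker and Kwiatkowska~\cite{YSNPK} formalised such systems as
\emph{neuro-symbolic concurrent stochastic games} (NS-CSGs). Their main result
is that the discounted value exists and is approximated by value iteration (VI)
over Borel measurable piecewise constant (B-PWC) functions.

That result has three limitations. The environment must be finitely branching,
so continuous disturbances cannot be modelled. The partition is refined at each
iteration, so its size can grow exponentially with the effective horizon.
Finally, the proof rests on contraction, and says nothing about the probability
of ever crashing, long-run average performance or temporal specifications.

We address these limitations together. We allow the environment to move
according to a stochastic kernel, and identify the condition on this kernel
under which the discounted approximation theorem of~\cite{YSNPK} remains true.
Our main result concerns a stronger condition, \emph{uniform invertibility},
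which is met when a bounded nominal motion is perturbed by noise with a
log-Lipschitz density. For each $\eps\in(0,1]$ we construct one partition, and
two finite games on it, whose values satisfy
\begin{equation}\label{eq:main}
  V^-\;\le\;V^\star\;\le\;V^+\;\le\;(1+\eps)\,V^-
\end{equation}
at every state, where $V^\star$ is the value of the NS-CSG. The same partition
serves for every horizon and every discount factor, and for total-reward,
reachability, average-reward and parity objectives. Because the error is
relative, small failure probabilities are approximated as well as large ones.

The noise does not make the game ergodic. The agents' local transitions are
arbitrary, so every finite concurrent game is a special case, and an agent may
be able to delay absorption for as long as it likes. Some assumption beyond
those of~\cite{YSNPK} is unavoidable: we show that the conclusion is false for
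deterministic environments in general, and also for some noise that is
Lipschitz in total variation.

\subsection{Executive summary}

Section~\ref{sec:model} defines the model and the two conditions on the
environment. Section~\ref{sec:structures} builds the finite games. In them, one
of the players may distort each transition probability of the environment by a
factor of at most $\exp(d)$. The central step (Theorem~\ref{thm:compare}) is
that these distortions do not accumulate. Their total effect is a factor
$1+O(mKd)$, where $m$ is the number of local states and $K$ is a covering
number of the environment at a \emph{fixed, coarse} scale. In particular, $K$
does not grow when the partition is made finer. The proof composes the VI
iterates with a convex function that has at most $mK$ kinks.

Section~\ref{sec:values} contains the discounted theorem
(Theorem~\ref{thm:discounted}), which is a short contraction argument, and the
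main theorem (Theorem~\ref{thm:main}). Section~\ref{sec:vi} gives the
algorithm. For piecewise affine models in dimension $e$, with fixed noise and
action sets, each initial region is cut into $O((m/\eps)^e)$ parts, and
Theorem~\ref{thm:lower} shows that this order is necessary.
Section~\ref{sec:necessity} shows that the assumptions cannot be dropped.

\subsection{Related work}

Work on NS-CSGs after~\cite{YSNPK} has treated finite-horizon
equilibria~\cite{YSDPK} and discounted games with one-sided partial
observability~\cite{YSNPK23}. Finite approximations of continuous-state games
and control problems are classical, with error bounds that grow with the
horizon or as the discount factor tends to one~\cite{Whi80,CT91,AKLP10}.
Multilevel sampling avoids the dependence on dimension, but also needs the
discount factor to be bounded away from one~\cite{BJKK23}. Undiscounted results
typically assume ergodicity~\cite{HL00,SYL17} or transience~\cite{TMKA17}, or
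provide sound bounds without an a priori accuracy~\cite{MMSS24}. We know of no
earlier error bound for continuous-state concurrent games that is independent
of the horizon, the discount factor and any mixing or absorption time.

The closest results are perturbation bounds for \emph{finite} models. A
relative perturbation $d$ of the transition probabilities has an effect of
order $|S|d$ on Markov chains~\cite{OCi93}, on normalised discounted values of
games uniformly in the discount factor~\cite{Sol03}, and on parity
values~\cite{Cha12}; see~\cite{AC26} for a recent algorithmic application.
These bounds do not control discretisation. A grid of mesh $h$ has $d\approx h$
and $|S|\approx h^{-e}$, so $|S|d$ does not tend to zero in any dimension.
Theorem~\ref{thm:compare} replaces $|S|$ by a number independent of $h$.

Finite games have a uniform value~\cite{MN81}, whereas with compact action or
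state spaces even the limit of the discounted values can fail to
exist~\cite{Vig13,Zil16}. Example~\ref{eg:bounded} adapts the mechanism behind
those counterexamples, as isolated by Sorin and Vigeral~\cite{SV15}. Our two
finite games follow the ideas of interval and game-based
abstraction~\cite{GLD00,KKNP10}, and the use of kinks is a discrete relative of
Tanaka's formula for local time.

%=====================================================================
\section{Background}\label{sec:background}

\subsection{Borel partitions and piecewise constant functions}

Let $S_E\subseteq\mathbb{R}^e$ be closed. We fix an algebra $\Reg$ of Borel
subsets of $S_E$ such that each member has finitely many connected components,
all of them in $\Reg$. For polyhedral $S_E$, one may take the Boolean
combinations of halfspaces, which suffice for ReLU classifiers, or the
semialgebraic sets. Such a class is implicit in~\cite{YSNPK}, since an
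intersection of arbitrary connected Borel sets can have infinitely many
components.

\begin{defi}[BFCP and B-PWC]
A \emph{region} of $S_E$ is a nonempty connected member of $\Reg$. For a finite
set $\Loc$, a region of $\Loc\times S_E$ is a set $\{\ell\}\times\phi$ with
$\phi$ a region of $S_E$. A \emph{Borel finite connected partition} (BFCP) is a
finite partition into regions. A function is \emph{B-PWC} if it is constant on
each region of some BFCP.
\end{defi}

The sum $\Phi_1+\Phi_2$ consists of the components of the pairwise
intersections of regions. A BFCP of $S_E$ is also regarded as a BFCP of
$\Loc\times S_E$, by copying it for each $\ell$. We write $\|\cdot\|$ for the
supremum norm.

\subsection{Probability measures}

Let $\Dist(X)$ be the set of probability measures on $X$. For $p\in\Dist(X)$
and $W:X\to\mathbb{R}$, let $pW=\int W\,\mathrm{d}p$. We compare measures by
Thompson's metric~\cite{Tho63}, restricted to $\Reg$.

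\begin{defi}[Ratio distance]
For $\mu,\nu\in\Dist(S_E)$, the distance $\rho(\mu,\nu)\in[0,\infty]$ is the
infimum of the $d\ge0$ such that
$\exp(-d)\nu(B)\le\mu(B)\le\exp(d)\nu(B)$ for all $B\in\Reg$.
\end{defi}

\subsection{Concurrent stochastic games}

The value $\val M$ of a matrix game, in which the row player maximises, is
monotone, positively homogeneous and nonexpansive in $M$. If $\psi$ is convex
and nondecreasing, then
\begin{equation}\label{eq:jensen}
  \psi(\val M)\le\val(\psi\circ M).
\end{equation}
Indeed, if $u$ is an optimal row strategy for $M$, then
$\sum_iu_i\psi(M_{ij})\ge\psi(\sum_iu_iM_{ij})\ge\psi(\val M)$ for each
column $j$.

In a concurrent stochastic game (CSG), the two players simultaneously choose
actions from finite nonempty sets $A_1(s)$ and $A_2(s)$, and the joint action
$\alpha$ determines the law of the next state. A \emph{strategy} is a Borel map
from finite paths to distributions over available actions. Player~1 maximises,
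and player~2 minimises, the expectation of an objective. A strategy of player~1
\emph{guarantees} $c$ from $s$ if this expectation is at least $c$ against
every opposing strategy, and symmetrically for player~2. The game is
\emph{determined} if its lower and upper values agree at every state.

\begin{defi}[Objectives]\label{def:objectives}
Let $r(s,\alpha)\ge0$ be a reward, $b(s)\in[0,1]$ a discount and
$\chi(s)\in\{0,\dots,c\}$ a priority. For a path
$s_0,\alpha_0,s_1,\dots$, put $r_t=r(s_t,\alpha_t)$. We consider:
\begin{itemize}
\item \emph{accumulated rewards}
  $Y_n=\sum_{t<n}\big(\prod_{u<t}b(s_u)\big)r_t$, for
  $n\in\mathbb{N}\cup\{\infty\}$;
\item \emph{average rewards}, namely the lower or upper limit of
  $\frac1n\sum_{t<n}r_t$;
\item \emph{parity objectives}, which pay $1$ if the least priority seen
  infinitely often is even, and $0$ otherwise (here we take $r=0$).
\end{itemize}
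\end{defi}

Accumulated rewards include discounted rewards ($b\equiv\beta<1$), total
rewards ($b\equiv1$), and bounded or unbounded reachability ($r=1$, $b=0$ on
the target and $r=0$, $b=1$ elsewhere).

The \emph{trace} of a finite path is $s_0,r_0,s_1,r_1,\dots,s_t$, and a
\emph{trace strategy} is one that depends only on the trace. We use the
following known results.

\begin{pro}[Finite CSGs]\label{pro:finite}
Consider a CSG with finitely many states, in which both players use trace
strategies. It is determined for each objective in
Definition~\ref{def:objectives}, and the following hold.
\begin{enumerate}
\item[(i)] The value $V_n$ of $Y_n$ satisfies $V_0=0$,
  \[
    V_{n+1}(s)=\val\big[\,r(s,\alpha)+b(s)\,\E(V_n(s')\mid s,\alpha)\,\big]_\alpha
  \]
  and $V_\infty=\lim_nV_n\in[0,\infty]$. For $n=\infty$, there are stationary
  optimal strategies in the discounted case~\cite{Sha53}, and stationary
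  $\eta$-optimal strategies for reachability, for all $\eta>0$~\cite{Eve57}.
\item[(ii)] Both average rewards have the same value $g$. It is the limit of
  $V_n/n$ for $b\equiv1$, and of $(1-\beta)V_\infty$ for
  $b\equiv\beta\uparrow1$. For each $\eta>0$, each player has one strategy that
  guarantees $g$ up to $\eta$ for both average rewards and for
  $\frac1n\sum_{t<n}r_t$ for all sufficiently large $n$~\cite{MN81}.
\item[(iii)] The parity value is an iterated limit of the values of $Y_\infty$
  with $b(s)=1-\lambda_{\chi(s)}$, and with reward $\lambda_{\chi(s)}$ if
  $\chi(s)$ is even and $0$ otherwise. The limits $\lambda_i\downarrow0$ are
  taken one at a time, in an order determined by the
  priorities~\cite{dAM04,dAHM03}.
\end{enumerate}
\end{pro}

We recall why $\lim_nV_n$ is the value of $Y_\infty$ even when it is infinite.
The sequence $V_n$ is nondecreasing, and player~1 can guarantee each of its
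terms. Let $u(s)$ be a limit point of player~2's optimal mixed actions in the
recursion. Against any action of player~1, it satisfies
$\E(r+bV_k(s'))\le V_\infty(s)$ for every finite $k$, and hence for $k=\infty$
by monotone convergence. Iterating shows that $u$ guarantees $V_\infty$.

%=====================================================================
\section{Zero-sum NS-CSGs with stochastic environments}\label{sec:model}

We take the model of~\cite{YSNPK} and replace its environment transition
function by a stochastic kernel. Idling is treated as an ordinary action.

\begin{defi}[NS-CSG]
An NS-CSG $\csg$ consists of agents $\agent_1,\agent_2$ and an environment
$(S_E,\delta_E)$. Agent $\agent_i$ has finite sets $\Loc_i$, $\Per_i$ and $A_i$
of local states, percepts and actions. Writing $\Loc=\Loc_1\times\Loc_2$ and
$A=A_1\times A_2$, it also has:
\begin{itemize}
\item a perception function $\obs_i:\Loc\times S_E\to\Per_i$;
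\item nonempty sets $\Delta_i(\ell_i,\mathit{per}_i)\subseteq A_i$ of available
  actions;
\item a transition function
  $\delta_i:\Loc_i\times\Per_i\times A\to\Dist(\Loc_i)$.
\end{itemize}
The environment moves by a stochastic kernel
$\delta_E:S_E\times A\to\Dist(S_E)$.
\end{defi}

\subsection{Semantics and strategies}

Percepts are determined by the other components, so we take
$S=\Loc\times S_E$ as the state space and put $m=|\Loc|$. At $s=(\ell,x)$,
agent $\agent_i$ chooses from $A_i(s)=\Delta_i(\ell_i,\obs_i(s))$. The next
local state $\ell'$ has law
\[
 \delta_L(s,\alpha)=\delta_1(\ell_1,\obs_1(s),\alpha)\otimes
 \delta_2(\ell_2,\obs_2(s),\alpha),
\]
and the next environment state is drawn independently from
$\delta_E(x,\alpha)$. As in~\cite{YSNPK}, strategies may use the full state.
The minimax operator on bounded Borel functions is
$[TV](s)=\val[Q(s,\alpha,V)]_\alpha$, where
\[
 Q(s,\alpha,V)=r(s,\alpha)+b(s)\sum_{\ell'}\delta_L(s,\alpha)(\ell')
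 \int V(\ell',x')\,\delta_E(x,\alpha)(\mathrm{d}x').
\]

\begin{defi}[Region strategy]
For a BFCP $\Phi$ of $S$, a \emph{$\Phi$-strategy} is one that depends only on
the rewards received and on the sequence of regions visited, including the
current one.
\end{defi}

A stationary $\Phi$-strategy is B-PWC. All our guarantees in $\csg$ hold
against arbitrary strategies of the opponent.

\subsection{Assumptions on NS-CSGs}

We assume the following throughout. It holds when the perception functions and
the data of the objective are B-PWC, as
in~\cite[Assumption~1(ii),(iii)]{YSNPK}.

\begin{asp}\label{asp:pwc}
There is a BFCP $\Phi_0$ of $S$ on each region of which $A_1(\cdot)$,
$A_2(\cdot)$, $\delta_L(\cdot,\alpha)$, $r(\cdot,\alpha)$, $b$ and $\chi$ are
constant, for all $\alpha\in A$.
\end{asp}

The remaining assumption of~\cite{YSNPK} is that the deterministic map
$\delta_E(\cdot,\alpha)$ is bimeasurable and \emph{BFCP invertible}. In terms of
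kernels, the latter says that $x\mapsto\delta_E(x,\alpha)(B)$ is B-PWC for every
$B\in\Reg$. We do not need bimeasurability, and use two variants of
invertibility.

\begin{defi}[Approximate and uniform invertibility]\label{def:inv}
The environment is:
\begin{enumerate}
\item[(i)] \emph{approximately invertible} if
  $x\mapsto\delta_E(x,\alpha)(B)$ is a uniform limit of B-PWC functions for all
  $\alpha\in A$ and $B\in\Reg$;
\item[(ii)] \emph{uniformly invertible} if, for every $d>0$, there is a BFCP
  $\Psi_d$ of $S_E$ such that
  $\rho(\delta_E(x,\alpha),\delta_E(x',\alpha))\le d$ for all $\alpha\in A$
  whenever $x$ and $x'$ lie in the same region of $\Psi_d$.
\end{enumerate}
In case~(ii), the \emph{covering number} $K$ is the least number of measures
$\nu_1,\dots,\nu_K\in\Dist(S_E)$ such that every $\delta_E(x,\alpha)$ is within
ratio distance $1$ of one of them.
\end{defi}

Clearly $K\le|A||\Psi_1|$. Condition~(i) follows from~(ii), and also from BFCP
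invertibility. A deterministic environment satisfies~(ii) if the refinement
procedure of~\cite{YSNPK} stabilises on a partition of $S_E$, with $\Reg$
generated by that partition. The main source of examples, however, is noise.

\begin{lema}[Noisy environments]\label{lem:noise}
Let $\Gamma\subset\mathbb{R}^e$ be a cube of side $R>0$, and let
$\delta_E(x,\alpha)=\kappa(f(x,\alpha))$. Suppose that preimages of boxes under
$f(\cdot,\alpha):S_E\to\Gamma$ lie in $\Reg$, and that the kernel
$\kappa:\Gamma\to\Dist(S_E)$ satisfies, for some $L>0$,
\[
 \rho(\kappa(y),\kappa(y'))\le L\|y-y'\|\qquad(y,y'\in\Gamma).
\]
Then the environment is uniformly invertible, and $K\le\lceil LR\rceil^e$.
\end{lema}

\begin{proof}
Divide $\Gamma$ into $\lceil LR/d\rceil^e$ cubes of equal side. Within each
cube, the measures $\kappa(y)$ are at distance at most $d$ from one another.
Let $\Psi_d$ be the sum, over $\alpha$, of the partitions into components of
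the preimages of these cubes under $f(\cdot,\alpha)$. For the bound on $K$,
take $d=1$ and one measure from each cube.
\end{proof}

\begin{examp}\label{eg:parking}
Let $S_E=\Gamma=[0,R]^e$ and let $f$ be piecewise affine. The vehicle parking
game of~\cite{YSNPK} has this form, with $e=R=4$. Let $\kappa(y)$ be the
Gaussian with mean $y$ and covariance $\sigma^2I$, conditioned on $S_E$. The
gradient in $y$ of its log-density at $x$ is $(x-\bar x_y)/\sigma^2$, where
$\bar x_y\in S_E$ is the mean of $\kappa(y)$. Hence Lemma~\ref{lem:noise}
applies with $L=eR/\sigma^2$. If instead we add independent Laplace noise of
scale $\sigma$ to each coordinate and clip or reflect the result into $S_E$,
it applies with $L=e/\sigma$. In both cases, for fixed $e$, the number $K$ is
polynomially bounded in $1/\sigma$. \hfill$\blacksquare$
\end{examp}

%=====================================================================
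\section{Game structures for NS-CSGs}\label{sec:structures}

In this section the environment is uniformly invertible and $\eps\in(0,1]$. We
put
\begin{equation}\label{eq:parameters}
  N=mK,\qquad d=\frac{\eps}{72N},\qquad \Phi=\Phi_0+\Psi_d .
\end{equation}
Functions on $\Phi$ are identified with B-PWC functions on $S$. By
Assumption~\ref{asp:pwc}, we may write $A_i(q)$, $\delta_L(q,\alpha)$,
$r(q,\alpha)$, $b(q)$ and $\chi(q)$ for $q\in\Phi$.

\subsection{Bounding games}

For $\mu\in\Dist(S_E)$ and $\ell'\in\Loc$, define
$\mu^{\ell'}\in\Dist(\Phi)$ by
$\mu^{\ell'}(q')=\mu(\{x\mid(\ell',x)\in q'\})$. Choose a state
$(\ell_q,x_q)$ in each region $q$, and define the polytope
\[
 U(q,\alpha,\ell')=\big\{p\in\Dist(\Phi)\ \big|\
 \exp(-d)\,\hat p\le p\le\exp(d)\,\hat p\big\},
 \quad\text{where }\hat p=\delta_E(x_q,\alpha)^{\ell'}.
\]
By the choice of $\Psi_d$,
\begin{equation}\label{eq:contains}
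 \delta_E(x,\alpha)^{\ell'}\in U(q,\alpha,\ell')
 \qquad\text{for all }(\ell,x)\in q .
\end{equation}

\begin{defi}[Bounding games]
The \emph{lower game} $\game^-$ is the following finite CSG with state set
$\Phi$. At $q$, player~1 chooses $a_1\in A_1(q)$. Simultaneously, player~2
chooses $a_2\in A_2(q)$ together with a vertex $v(a,\ell')$ of
$U(q,(a,a_2),\ell')$ for every $a\in A_1(q)$ and $\ell'\in\Loc$. With
$\alpha=(a_1,a_2)$, the reward is $r(q,\alpha)$. Then $\ell'$ is drawn from
$\delta_L(q,\alpha)$ and the next state from $v(a_1,\ell')$. The \emph{upper
game} $\game^+$ is defined symmetrically, with player~1 choosing the vertices.
\end{defi}

The vertices can be optimised separately for each $(a,\ell')$. The minimax
operators of the two games are therefore
$[T^\pm V](q)=\val[Q^\pm(q,\alpha,V)]_\alpha$, where
\begin{align*}
 Q^-(q,\alpha,V)&=r(q,\alpha)+b(q)\sum\nolimits_{\ell'}
   \delta_L(q,\alpha)(\ell')\min\nolimits_{p\in U(q,\alpha,\ell')}pV,\\
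 Q^+(q,\alpha,V)&=r(q,\alpha)+b(q)\sum\nolimits_{\ell'}
   \delta_L(q,\alpha)(\ell')\max\nolimits_{p\in U(q,\alpha,\ell')}pV .
\end{align*}

\begin{lema}[Strategy transfer]\label{lem:transfer}
Let $\sigma_1$ be a trace strategy of player~1 in $\game^-$, regarded also as a
$\Phi$-strategy of $\agent_1$. For every initial state $s_0\in q_0$ and every
strategy $\sigma_2$ of $\agent_2$ in $\csg$, there is a trace strategy
$\bar\sigma_2$ in $\game^-$ such that the sequence of regions and rewards under
$(\sigma_1,\sigma_2)$ from $s_0$ has the same law as under
$(\sigma_1,\bar\sigma_2)$ from $q_0$. The symmetric statement holds for
player~2 and $\game^+$.
\end{lema}

\begin{proof}
In $\csg$, condition on a sequence $h=q_0,r_0,\dots,q_t$ of positive
probability, and let $s_t=(\ell_t,x_t)$. The action $a_1$ at time $t$ has law
$\sigma_1(h)$ whatever the rest of the history is, so it is conditionally
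independent of $(x_t,a_2)$. Given the history and $\alpha=(a_1,a_2)$, the law
of $\ell'$ is $\delta_L(q_t,\alpha)$. Hence, given $(h,a_1,a_2,\ell')$, the
next region has law
\[
 \bar p(a_1,a_2,\ell')=
 \E\big[\delta_E(x_t,(a_1,a_2))^{\ell'}\ \big|\ h,a_2\big].
\]
By~\eqref{eq:contains} and convexity, this lies in $U(q_t,\alpha,\ell')$.

Let $\bar\sigma_2(h)$ draw $a_2$ from its conditional law given $h$. Let it
then draw, independently for each $(a,\ell')$, a vertex $v(a,\ell')$ with mean
$\bar p(a,a_2,\ell')$. The conditional law of $(\alpha,q_{t+1})$ given $h$ is
now the same in the two games, and $r_t=r(q_t,\alpha)$ in both. The result
follows by induction on $t$.
\end{proof}

\subsection{Comparison of the bounding games}

List the measures $\nu_j^{\ell'}$, for $1\le j\le K$ and $\ell'\in\Loc$, as
$\mu_1,\dots,\mu_N\in\Dist(\Phi)$. We write $z_+=\max\{z,0\}$.

\begin{defi}[Convex rescaling]
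For $W:\Phi\to[0,\infty)$, define $\psi_W:[0,\infty)\to[0,\infty)$ by
\[
  \psi_W(z)=z+\frac{\eps}{N}\sum_{i=1}^N(z-\mu_iW)_+ .
\]
\end{defi}

The function $\psi_W$ is convex, vanishes at $0$, and has slopes in
$[1,1+\eps]$. Moreover, $W\le W'$ implies $\psi_{W'}\le\psi_W$. The next lemma
shows that the gain in Jensen's inequality at one kink pays for any distortion
allowed in the bounding games.

\begin{lema}[One-step inequality]\label{lem:step}
For all $W:\Phi\to[0,\infty)$ and $p,p'\in U(q,\alpha,\ell')$,
\[
  \psi_W(pW)\le p'(\psi_W\circ W).
\]
\end{lema}

\begin{proof}
Let $\hat p$ be the distribution that defines $U(q,\alpha,\ell')$. By the
definition of $K$, some $\mu=\mu_i$ satisfies
$\exp(-1)\mu\le\hat p\le\exp(1)\mu$. Since $d\le1/72$, we have pointwise on
$\Phi$
\begin{equation}\label{eq:pointwise}
 p'\ge\exp(-1-d)\mu\ge\mu/3,\qquad
 |p-p'|\le2\sinh(d)\exp(1)\,\mu\le6d\mu .
\end{equation}
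Put $c=\mu W$ and $D=\mu((W-c)_+)$. As $W-c$ has mean zero under $\mu$, we also
have $D=\mu((c-W)_+)$. Thus
\[
 |pW-p'W|=|(p-p')(W-c)|\le6d\,\mu(|W-c|)=12dD .
\]
The slopes of $\psi_W$ are at most $2$, so
\begin{equation}\label{eq:loss}
 \psi_W(pW)\le\psi_W(p'W)+24dD=\psi_W(p'W)+\frac{\eps D}{3N}.
\end{equation}
On the other hand,
\[
 p'(\psi_W\circ W)-\psi_W(p'W)=\frac{\eps}{N}\sum_{j=1}^N
 \Big(p'\big((W-\mu_jW)_+\big)-(p'W-\mu_jW)_+\Big).
\]
Every summand is nonnegative by Jensen's inequality. To bound the $i$th, let
$u=p'((W-c)_+)$ and $w=p'((c-W)_+)$. That summand equals
$u-(u-w)_+=\min\{u,w\}$, which is at least $D/3$ by~\eqref{eq:pointwise}. Hence
$p'(\psi_W\circ W)\ge\psi_W(p'W)+\eps D/(3N)$. Together with~\eqref{eq:loss},
this proves the lemma.
\end{proof}

\begin{thom}[Errors do not accumulate]\label{thm:compare}
Let $V_0^\pm=0$ and $V_{n+1}^\pm=[T^\pm V_n^\pm]$. Then, for every
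$n\in\mathbb{N}$,
\[
  V_n^-\le T^n0\le V_n^+\le(1+\eps)V_n^- .
\]
\end{thom}

\begin{proof}
By~\eqref{eq:contains}, we have $T^-V\le TV\le T^+V$ for every function $V$ on
$\Phi$. The first two inequalities follow by monotonicity.

For the third, write $\psi_n=\psi_{V_n^+}$. Since $z\le\psi_n(z)$, it suffices
to prove
\begin{equation}\label{eq:induction}
  \psi_n\circ V_n^+\le(1+\eps)V_n^- .
\end{equation}
Both sides vanish for $n=0$. Suppose that~\eqref{eq:induction} holds for $n$,
and fix $q$ and $\alpha$. Let $p_{\ell'}$ maximise $pV_n^+$, and let
$p'_{\ell'}$ minimise $pV_n^-$, over $p\in U(q,\alpha,\ell')$. The weights
$w_{\ell'}=b(q)\delta_L(q,\alpha)(\ell')$ sum to at most $1$. We obtain
\begin{align*}
 \psi_n\big(Q^+(q,\alpha,V_n^+)\big)
 &\le(1+\eps)r(q,\alpha)+\psi_n\Big(\sum\nolimits_{\ell'}
      w_{\ell'}\,p_{\ell'}V_n^+\Big)\\
 &\le(1+\eps)r(q,\alpha)+\sum\nolimits_{\ell'}
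      w_{\ell'}\,\psi_n(p_{\ell'}V_n^+)\\
 &\le(1+\eps)r(q,\alpha)+\sum\nolimits_{\ell'}
      w_{\ell'}\,p'_{\ell'}(\psi_n\circ V_n^+)\\
 &\le(1+\eps)\,Q^-(q,\alpha,V_n^-).
\end{align*}
These steps use, in order, the bound on the slopes, convexity together with
$\psi_n(0)=0$, Lemma~\ref{lem:step}, and~\eqref{eq:induction}. Taking values of
the matrices and applying~\eqref{eq:jensen} gives
$\psi_n(V_{n+1}^+(q))\le(1+\eps)V_{n+1}^-(q)$.

Finally, $V_1^+\ge0=V_0^+$ because $r\ge0$, and so $V_{n+1}^+\ge V_n^+$ by
monotonicity of $T^+$. Therefore $\psi_{n+1}\le\psi_n$, which
gives~\eqref{eq:induction} for $n+1$.
\end{proof}

%=====================================================================
\section{Values of zero-sum NS-CSGs}\label{sec:values}

We begin with a fixed discount factor. The following theorem contains the
existence and approximation statements of~\cite[Theorems~1 and~2]{YSNPK}, and
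Proposition~\ref{pro:necessary} will show that its hypothesis is necessary.

\begin{thom}[Discounted value function]\label{thm:discounted}
Suppose that the environment is approximately invertible, and consider
$Y_\infty$ with $b\equiv\beta<1$. Then $\csg$ is determined. Its value is the
unique bounded Borel fixed point of $T$, and is a uniform limit of B-PWC
functions. Both agents have stationary B-PWC $\eps$-optimal strategies for
every $\eps>0$.
\end{thom}

\begin{proof}
The operator $T$ is a $\beta$-contraction on the bounded Borel functions. Let
$V$ be its fixed point, and let $\mathbb{F}$ be the uniform closure of the
B-PWC functions.

If $W$ is B-PWC, then $Q(\cdot,\alpha,W)$ is a finite linear combination, with
B-PWC coefficients, of functions $\delta_E(\cdot,\alpha)(B)$ with $B\in\Reg$.
It therefore lies in $\mathbb{F}$, and by continuity the same is true for all
$W\in\mathbb{F}$. The value of a matrix of B-PWC functions is B-PWC, and $\val$
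is nonexpansive. Thus $T$ maps $\mathbb{F}$ into itself, and
$V\in\mathbb{F}$.

Choose B-PWC functions $\hat Q(\cdot,\alpha)$ within $\eta=\eps(1-\beta)/2$ of
$Q(\cdot,\alpha,V)$. Let $\sigma_1(s)$ be an optimal row strategy of
$\hat Q(s,\cdot)$, chosen to be B-PWC in $s$. Since
$\val\hat Q(s,\cdot)\ge V(s)-\eta$, against any opponent we have
$\E(r_t+\beta V(s_{t+1}))\ge\E V(s_t)-2\eta$. Multiplying by $\beta^t$ and
summing shows that $\sigma_1$ guarantees $V-\eps$. Symmetrically, $\agent_2$
can guarantee $V+\eps$. As $\eps$ is arbitrary, $V$ is the value.
\end{proof}

We now come to the main result. The partition in~\eqref{eq:parameters} depends
on the objective only through $\Phi_0$. It does not depend on the horizon or on
the values taken by $r$, $b$ and $\chi$.

\begin{thom}[Horizon-free B-PWC approximation]\label{thm:main}
Suppose that the environment is uniformly invertible. Let $\eps\in(0,1]$ and
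let $\Phi$ be given by~\eqref{eq:parameters}. For every accumulated-reward,
average-reward or parity objective whose data are constant on the regions of
$\Phi_0$, the following hold.
\begin{enumerate}
\item[(i)] $\csg$ is determined, and its value $V^\star:S\to[0,\infty]$ is
  Borel measurable.
\item[(ii)] The values $V^\pm$ of $\game^\pm$, which are B-PWC, satisfy
  \[
    V^-\le V^\star\le V^+\le(1+\eps)V^- .
  \]
\item[(iii)] Using $\Phi$-strategies, $\agent_1$ can guarantee any amount below
  $V^-$ and $\agent_2$ any amount above $V^+$. For infinite-horizon discounted
  rewards and reachability, these strategies can be chosen stationary.
\end{enumerate}
\end{thom}

\begin{proof}
We first show that $V^+\le(1+\eps)V^-$. For $Y_n$ with $n$ finite, this is
Theorem~\ref{thm:compare}. Letting $n\to\infty$ gives it for $Y_\infty$, by
Proposition~\ref{pro:finite}(i). Taking $b\equiv1$, dividing by $n$ and letting
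$n\to\infty$ gives it for average rewards, by
Proposition~\ref{pro:finite}(ii). For a parity objective, the inequality holds
for each of the accumulated rewards in Proposition~\ref{pro:finite}(iii). The
games $\game^-$ and $\game^+$ have the same states and priorities, so it is
preserved by the iterated limit.

By Lemma~\ref{lem:transfer}, anything that a trace strategy of player~1
guarantees in $\game^-$ against trace strategies, it also guarantees in $\csg$
against all strategies. The same holds for player~2 and $\game^+$. With
Proposition~\ref{pro:finite}, this proves~(iii).

The lower and upper values of $\csg$ therefore satisfy
\[
 V^-\le\underline V\le\overline V\le V^+\le(1+\eps)V^-\le(1+\eps)\underline V .
\]
As $\underline V$ and $\overline V$ do not depend on $\eps$, they are equal,
and~(ii) follows. Finally, $V^\star$ is the pointwise limit of the Borel
functions $V^-$ obtained for $\eps=1,\frac12,\frac13,\dots$.
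\end{proof}

\begin{cor}[Uniform value]\label{cor:uniform}
Suppose that the environment is uniformly invertible. Then the two average
rewards have the same value $g$. For every $\eta>0$ there are a BFCP $\Phi$, a
number $n_0$, and a $\Phi$-strategy for each agent that guarantees $g$ up to
$\eta$ for $\frac1n\sum_{t<n}r_t$, from every state and for all $n\ge n_0$.
Moreover, the $n$-step total values $V^\star_n$ and the discounted values
$V^\star_\beta$ satisfy
\[
 \lim_{n\to\infty}\|V^\star_n/n-g\|=0,\qquad
 \lim_{\beta\uparrow1}\|(1-\beta)V^\star_\beta-g\|=0 .
\]
\end{cor}

\begin{proof}
Let $g^\pm$ be the average-reward values of $\game^\pm$. Both average-reward
values of $\csg$ lie between $g^-$ and $g^+$, and $g^+-g^-\le\eps\|r\|$. As
$\eps$ is arbitrary, they coincide. The strategies are those of
Proposition~\ref{pro:finite}(ii) for small $\eps$, transferred by
Lemma~\ref{lem:transfer}. By Theorem~\ref{thm:main}(ii), the functions
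$V^\star_n/n$ and $(1-\beta)V^\star_\beta$ lie between their counterparts in
$\game^-$ and $\game^+$, which converge to $g^-$ and $g^+$ on the finite set
$\Phi$. Both norms thus have upper limit at most $\eps\|r\|$, for every $\eps$.
\end{proof}

\begin{rek}
Signed rewards are handled by adding a constant, when the objective is an
average reward or has a constant discount and a finite sum of weights. For the
objective of~\cite{YSNPK}, the resulting error is at most $\eps$ times the
range $(\max r-\min r)/(1-\beta)$ of the payoff, on a partition independent of
$\beta$. The proofs use the agents only through Assumption~\ref{asp:pwc}.
Hence any $\omega$-regular property of the sequence of regions of $\Phi_0$ is
covered, by adding a deterministic parity automaton to $\Loc$. This multiplies
$m$ by the number of its states.
\end{rek}

%=====================================================================
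\section{Value iteration}\label{sec:vi}

\subsection{Fixed-partition B-PWC VI algorithm}

Algorithm~\ref{alg:vi} computes preimages only once, before the iteration
starts. To optimise $pV$ over $U(q,\alpha,\ell')$, it starts from the lower
bounds on $p$ and assigns the remaining mass greedily in the order of $V$. Each
backup is then a matrix game of the same size as in~\cite{YSNPK}. Since
$\game^\pm$ are finite, policy iteration or any other solver for finite CSGs can
be used instead, again without refinement.

\begin{algorithm}[ht]
\caption{Fixed-partition B-PWC VI}\label{alg:vi}
\begin{algorithmic}[1]
\State \textbf{Input:} NS-CSG $\csg$, BFCP $\Phi_0$, reward $r$, discount $b$,
  horizon $n$, error $\eps$
\State $d\gets\eps/(72mK)$, \ $\Phi\gets\Phi_0+\Psi_d$, \ $V_0^\pm\gets0$
\State Compute $\delta_E(x_q,\alpha)^{\ell'}$ for all $q\in\Phi$, $\alpha\in A$
  and $\ell'\in\Loc$
\For{$t=0,\dots,n-1$ and $q\in\Phi$}
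  \State $V_{t+1}^-(q)\gets[T^-V_t^-](q)$, storing an optimal row strategy
  \State $V_{t+1}^+(q)\gets[T^+V_t^+](q)$, storing an optimal column strategy
\EndFor
\State \Return $V_n^-$, $V_n^+$ and the stored strategies
\end{algorithmic}
\end{algorithm}

\begin{cor}[Convergence without discounting]
Suppose that the environment is uniformly invertible and that the value
$V^\star$ of $Y_\infty$ is finite. Then, for all sufficiently large $n$,
\[
 V_n^-\le T^n0\le V^\star\le(1+2\eps)V_n^-\qquad\text{on all of }S .
\]
\end{cor}

\begin{proof}
The value of $Y_n$ is $T^n0$, since both lie between $V_n^-$ and
$(1+\eps)V_n^-$ for every $\eps$. As $Y_n\le Y_\infty$, the first two
inequalities follow. For the third, $V^\star\le(1+\eps)\lim_nV_n^-$ by
Theorem~\ref{thm:main}, and the limit is finite and taken on the finite set
$\Phi$.
\end{proof}

\subsection{Number of regions}

\startpara{Polytope regions}
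For ReLU classifiers and piecewise affine motion, we can choose $\Phi_0$ to
consist of polyhedra on which the motion is affine.

\begin{pro}[Size of the partition]\label{pro:size}
In the setting of Lemma~\ref{lem:noise}, suppose that $\Phi_0$ consists of $J$
convex regions, on each of which every $f(\cdot,\alpha)$ is affine. Then the
regions of $\Phi$ are convex, and
\[
 |\Phi|\le J\Big(1+72\,e\,|A|\,LR\,\lceil LR\rceil^e\,\frac m\eps\Big)^{e},
\]
where $e$ is the dimension.
\end{pro}

\begin{proof}
Within one region of $\Phi_0$, the grid cubes that contain the points
$f(x,\alpha)$ are determined by the membership of $x$ in $H\le e|A|LR/d$
halfspaces. Each membership pattern defines a convex set, and there are at most
$\sum_{i\le e}\binom Hi\le(1+H)^e$ patterns. Now substitute
$d=\eps/(72mK)$ and $K\le\lceil LR\rceil^e$.
\end{proof}

For the noise of Example~\ref{eg:parking} in fixed dimension, this is
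polynomial in $1/\eps$, $1/\sigma$, $m$, $|A|$ and $J$.

\startpara{A matching lower bound}
For a fixed environment and $J=O(m)$, Proposition~\ref{pro:size} gives
$|\Phi|=O(m^{e+1}\eps^{-e})$. No partition of smaller order can support
$\eps$-optimal strategies, whatever the shape of its regions.

\begin{thom}[Optimality]\label{thm:lower}
For every $e\ge1$ there is an environment as in Lemma~\ref{lem:noise}, with
affine $f$, $L=2$ and $R=1$, that has the following property. For each positive
multiple $k$ of $4$ there are an NS-CSG on it with $m=2k+1$ and $J=2m$, a
reachability objective, and a state $s_0$ of value $1/2$, such that, if
$0<\eps\le1/8$ and some $\Phi$-strategy of $\agent_1$ guarantees $1/2-\eps$
from $s_0$, then
\[
 |\Phi|\ge\frac k2\Big(\frac{k}{512\,\eps}\Big)^{e}.
\]
\end{thom}

\begin{proof}
Let $S_E=[0,1]^e$. Put $o(x)=1$ if the first coordinate of $x$ is at least
$1/2$, and $o(x)=-1$ otherwise. For $y\in\Gamma=[-\frac12,\frac12]^e$, let
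$\kappa(y)$ have density $1+y^{(1)}o(x)$, where superscripts denote
coordinates. Then $L=2$. Agent $\agent_1$ chooses $a\in\{0,1\}^e$, agent
$\agent_2$ chooses $(j,\iota)\in\{1,\dots,e\}\times\{-1,1\}$, and
\[
 f(x,\alpha)=\big(\iota\,(a^{(j)}-x^{(j)})/2,\,0,\dots,0\big).
\]
Agent $\agent_2$ has a single local state. The percept of $\agent_1$ is $o(x)$,
and its local states are $0,\dots,2k$. The states $0$ and $2k$ are absorbing,
any other $\ell$ moves to $\ell+o(x)$, and the target is $2k$. Let
$s_0=(k-1,x_0)$ with $o(x_0)=1$.

Put $Z_t=\ell_{t+1}$, so that $Z_0=k$, and let $\theta$ be the first time at
which $Z_t\in\{0,2k\}$. For $t<\theta$, the step $Z_{t+1}-Z_t=o(x_{t+1})$ has
conditional mean $f(x_t,\alpha_t)^{(1)}$, given the path up to $\alpha_t$. Each
direction has probability at least $1/4$, so $\E\theta<\infty$. Agent
$\agent_1$ can make $Z$ a martingale by drawing $a$ with mean $x_t$, and
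$\agent_2$ can do so by drawing $\iota$ uniformly. The value at $s_0$ is
therefore $1/2$.

Now fix a $\Phi$-strategy that guarantees $1/2-\eps$. Let $u_t$ be the mean of
the mixed action that it prescribes at time $t$, and let $n_\ell$ be the number
of regions with local state $\ell$. Let $\agent_2$ choose $(j,\iota)$ so that
$\iota(u_t^{(j)}-x_t^{(j)})=-\|u_t-x_t\|$. Let $\mathcal{G}_t$ be generated by
$s_0,\alpha_0,\dots,s_{t-1},\alpha_{t-1}$, $\ell_t$ and $o(x_t)$. Then $Z$ is
adapted to this filtration and, on $\{t<\theta\}$,
\[
 \E(Z_{t+1}-Z_t\mid\mathcal{G}_t)=-\xi_t,\qquad\text{where }\
 \xi_t=\tfrac12\E\big(\|u_t-x_t\|\ \big|\ \mathcal{G}_t\big)\ge0 .
\]
For $t\ge1$, conditionally on $\mathcal{G}_t$, the point $x_t$ is uniform on
half of the cube and $u_t$ takes at most $n=n_{\ell_t}$ values. The probability
that $x_t$ is within $n^{-1/e}/8$ of one of these values is at most
$2n(n^{-1/e}/4)^e\le1/2$. Hence
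\begin{equation}\label{eq:drift}
 \xi_t\ge n_{\ell_t}^{-1/e}/32\qquad(t\ge1).
\end{equation}
Let $\Xi=\E\sum_{t<\theta}\xi_t$. Optional stopping gives
$\Xi=k-\E Z_\theta\le2k\eps\le k/4$.

Let $z$ be one of the $k/2$ integers in $(3k/4,5k/4]$. The increment of
$|Z_t-z|$ is $1$ if $Z_t=z$, and is
$\operatorname{sgn}(Z_t-z)(Z_{t+1}-Z_t)$ otherwise. Summing and taking
expectations,
\[
 \E\,\#\{t<\theta\mid Z_t=z\}\ \ge\ \E|Z_\theta-z|-|k-z|-\Xi\ \ge\
 \frac{3k}4-\frac k4-\frac k4=\frac k4 .
\]
At each such time $t$, we have $t+1<\theta$ and $\ell_{t+1}=z$.
By~\eqref{eq:drift}, the convexity of $n\mapsto n^{-1/e}$ and
$\sum_zn_z\le|\Phi|$,
\[
 2k\eps\ \ge\ \Xi\ \ge\ \frac k{128}\sum_zn_z^{-1/e}\ \ge\
 \frac{k^2}{256}\Big(\frac{k}{2|\Phi|}\Big)^{1/e}.
\]
Rearranging gives the result.
\end{proof}

%=====================================================================
\section{Necessity of the assumptions}\label{sec:necessity}

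In Theorem~\ref{thm:main}, the partition $\Psi_d$ depends only on the
environment, $m$ and $\eps$. In this form, each of the two conditions in
Definition~\ref{def:inv} is equivalent to the conclusion drawn from it.

\begin{pro}[Converses]\label{pro:necessary}
Fix an environment and $\beta\in(0,1)$, and consider the discounted values of
NS-CSGs on this environment that satisfy Assumption~\ref{asp:pwc}.
\begin{enumerate}
\item[(i)] They are all uniform limits of B-PWC functions if and only if the
  environment is approximately invertible.
\item[(ii)] The environment is uniformly invertible if and only if, for all $m$
  and $\eps\in(0,1]$, there is a BFCP $\Psi$ of $S_E$ such that the value of
  every such game with $m$ local states varies by a factor of at most $1+\eps$
  on each region of $\Phi_0+\Psi$.
\end{enumerate}
\end{pro}

\begin{proof}
The invertibility conditions are sufficient by Theorems~\ref{thm:discounted}
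and~\ref{thm:main}. For necessity, fix $\alpha\in A$ and $B\in\Reg$. Consider
the game in which only $\alpha$ is available and the local state moves
$0\to1\to2\to2$. The reward is $1$ on $\{1\}\times B$ and $0$ elsewhere. Its
value at $(0,x)$ is $\beta\,\delta_E(x,\alpha)(B)$, which proves~(i).

In local state $0$, we can take the regions of $\Phi_0$ to be the components of
$S_E$. Then the regions of $\Phi_0+\Psi$ in that local state are those of
$\Psi$, for all $\alpha$ and $B$. So the partition $\Psi$ given for $m=3$ serves
as $\Psi_d$ with $d=\log(1+\eps)$, which proves~(ii).
\end{proof}

Without uniform invertibility, even the existence of the limit in
Corollary~\ref{cor:uniform} can fail. In the two examples below, $\Reg$ consists
of the finite unions of intervals.

\begin{examp}[No noise]
Let $S_E=[0,1]$ with the deterministic transition $x\mapsto2x\bmod1$. Let the
reward be $1$ if $x\ge1/2$ and $0$ otherwise. All the assumptions
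of~\cite{YSNPK} hold, and the rewards along a path are the binary digits of its
initial point. Choose $x$ whose digits form blocks of zeros and ones
alternately, the $j$th of length $j!$. For $1-\beta=\sqrt j/j!$, the normalised
discounted weight of the $j$th block tends to $1$. Thus
$(1-\beta)V^\star_\beta(x)$ has lower limit $0$ and upper limit $1$.
\hfill$\blacksquare$
\end{examp}

\begin{examp}[Noise of bounded range]\label{eg:bounded}
Let $S_E=[-1,1]$ and, for $y\in[0,1]$, let $\kappa(y)$ be uniform on $[y-1,y]$.
This kernel is Lipschitz in total variation. Let $g_1,g_2$ be increasing
homeomorphisms of $[0,1]$. Set $f(x,\alpha)=g_i(x_+)$ if $\agent_i$ alone plays
\emph{jump}, and $f(x,\alpha)=1$ otherwise. Each function
$\delta_E(\cdot,\alpha)(B)$ is continuous, so the environment is approximately
invertible.

The agents keep identical copies of a local state, which is one of
$\mathit{turn}_i$, $\mathit{check}_i$ and $\mathit{stuck}_i$ for $i=1,2$. The
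reward is $0$ in the states with index $1$, and $1$ in the others. Jumping is
available only to $\agent_i$ in $\mathit{turn}_i$ and leads to
$\mathit{check}_i$, whereas waiting there stays in $\mathit{turn}_i$. From
$\mathit{check}_i$, the game moves to the absorbing state $\mathit{stuck}_i$ if
$x>0$, and to $\mathit{turn}_{3-i}$ otherwise. A jump from $x\ge0$ thus fails
with probability $g_i(x)$.

Let $w_i$ be the mean of $(1-\beta)V^\star_\beta(\mathit{turn}_i,x)$ over
$x\in[0,1]$, and let $\gamma_i\in[0,1)$ be the unique solution of
\[
 \gamma_i=\int_0^1\max\{\beta\gamma_i,\ \beta^2(1-g_i(x))\}\,\mathrm{d}x .
\]
By homogeneity, the fixed-point equation for $T$ gives $w_1=\gamma_1w_2$ and
$1-w_2=\gamma_2(1-w_1)$. Writing $\zeta_i=1-\gamma_i$, we obtain
\[
 \frac{\zeta_2}{\zeta_1+\zeta_2}\ \le\
 w_2=\frac{\zeta_2}{\zeta_1+\zeta_2-\zeta_1\zeta_2}\ \le\
 \frac{\zeta_2}{\zeta_1}.
\]
With $\lambda=1-\beta$, we claim that, for all $t\in(0,1]$,
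\begin{equation}\label{eq:zeta}
 \min\{g_i(t),\ \lambda/(\lambda+t)\}\ \le\ \zeta_i\ \le\ g_i(t)+2\lambda/t .
\end{equation}
The upper bound follows from
\[
 \gamma_i\ge(1-t)\beta\gamma_i+t\beta^2(1-g_i(t))
 \ge(1-t)(1-\lambda-\zeta_i)+t(1-2\lambda-g_i(t)).
\]
For the lower bound, suppose that $\zeta_i<g_i(t)$. The integrand then equals
$\beta\gamma_i$ for $x\ge t$, so $\gamma_i\le(1-t)\beta\gamma_i+t\beta$. This
gives $\zeta_i\ge\lambda/(\lambda+t)$.

Take $g_1(x)=x$. Then~\eqref{eq:zeta} with $t=\sqrt\lambda$ yields
$\sqrt\lambda/2\le\zeta_1\le3\sqrt\lambda$. Put $t_n=2^{-10^n}$, and choose
$g_2$ with $g_2(t_n)=t_n^3$ for even $n$ and $g_2(t_n)=t_n^{1/3}$ for odd $n$.
This is possible because these numbers strictly decrease to $0$. For even $n$
and $\lambda=t_n^4$, we get $\zeta_2\le3\lambda^{3/4}$, so $w_2\to0$. For odd
$n$ and $\lambda=t_n^{4/3}$, we get $\zeta_2\ge\lambda^{1/4}/2$, so $w_2\to1$.
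Hence $(1-\beta)V^\star_\beta(\mathit{check}_1,0)=\beta w_2$ has lower limit $0$
and upper limit $1$.

If $\kappa(y)$ is replaced by a Gaussian with mean $y-1/2$ conditioned on $S_E$,
the same agents and nominal motion give a game with a uniform value, by
Corollary~\ref{cor:uniform}. \hfill$\blacksquare$
\end{examp}

%=====================================================================
\section{Conclusions}

We have determined the stochastic environments for which the discounted
approximation theorem of Yan et al.\ holds, and those for which one partition
achieves a prescribed relative error for all agents of a given size. In the
second case, the same partition gives values and strategies for every horizon
and discount factor, and for total-reward, reachability, average-reward and
parity objectives. For piecewise affine models, its size has the optimal order
in the accuracy and in the number of local states.

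The horizon-free result needs uniform invertibility, and it does not extend to
all deterministic environments. We have not implemented the algorithm, which
requires integrating the noise over regions. The worst-case partition is
exponential in the dimension, and we do not know whether its dependence on the
noise level is optimal. Lemma~\ref{lem:transfer} holds for every $d$, however,
so an implementation can start from a coarse partition and stop as soon as the
two bounds are close enough.

\end{document}
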